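\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,top=3.5cm,left=3cm,right=3cm,bottom=2.5cm]{geometry}
\usepackage{indentfirst}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Ev}{\mathcal{E}}

\begin{document}

\title{Integrated Information, its largest values for kinetic Ising models of given coupling strength}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Motivated by the question of how much information a weakly coupled network can integrate, we study the geometric integrated information $\Phi_K$ of the optimal partition into $K$ components, $2\le K\le N/2$. We maximize it over all parallel update Ising models of $N$ spins with $\sum_{ij}(\beta J_{ij})^2\le S$. For $S\ge5$ and large $N/S$, the largest value possible $t$ steps after an arbitrary initial distribution is, within universal factors, $(t+2)S[(N/S)^{1/(t+2)}-1]$. At fixed $S$ this ceiling falls through the powers $N^{1/2},N^{1/3},N^{1/4},\dots$ down to $\log N$. In equilibrium, as $S$ and $N/S$ grow, we also find the constant: the largest value is asymptotic to $\frac14S\log(N/S)$ for $K=2$ and to $\frac12S\log(N/S)$ for $K\ge3$. Stationary states of asymmetric networks cannot improve the second constant. In particular the index per spin vanishes whenever $S=o(N)$, so the extensive values obtained for infinite range models by site dilution are only upper bounds.
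\end{abstract}

\section{Introduction}

A number proposed as a marker of consciousness needs a scale. Tononi's Integrated Information Theory (IIT) \cite{tononi} assigns to a system an index that should be large only if its dynamics cannot be reduced to that of its parts. To call a value large, one has to know what other systems built with the same resources can reach. This question keeps its meaning for a reader who regards the index only as a measure of complexity.

The answer depends on the version of the index. Tegmark \cite{tegmark} discussed it for a measure based on equal time mutual information. Zaeemzadeh and Tononi \cite{zt} gave upper bounds for the quantities of the current formulation of IIT, and Mayeux \cite{mayeux} constructed systems for which the integrated information of that formulation is arbitrarily large. For mean field models, Aguilera and Di Paolo \cite{aguilera} found a divergence at the critical point of an index based on the Wasserstein distance, and the equal time information shared by two subsystems was studied in \cite{crs}. Here we use the geometric index $\phi_G$ of Oizumi, Tsuchiya and Amari \cite{oizumi}. It is denoted $\Phi_{CIS}$ in \cite{langer}, and no general closed form is available for discrete variables.

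Our starting point is the work of Citton and Caticha \cite{cc}. They proposed to maximize $\phi_G$ over the partitions with $K$ components, and treated a homogeneous and a modular infinite range Ising model with parallel update. Implementing the disconnection by site dilution, they obtained values proportional to the number $N$ of spins, larger for $K=3$ than for $K=2$. They asked how the index depends on $K$, and suggested that more would be learned out of equilibrium.

In this paper we determine how far these extensions can go. We allow any architecture, any external fields and any initial distribution, and limit only the sum $S$ of the squared couplings, which is independent of $N$ in the models of \cite{cc}. We find the order of the largest index at every time. Transients can integrate a power of $N$, but the best exponent after $t$ steps is $1/(t+2)$. In equilibrium, for $1\ll S\ll N$, we find the leading constant too. A third component doubles it, and further components add nothing. The upper bounds also correct the extensive values of \cite{cc}, for a reason explained in section \ref{sec:model}.

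The closest mathematical results concern the error of the mean field free energy, which is governed by the same quantity $S$ \cite{bm,jkm}. Augeri \cite{augeri} bounded that error by $O(\sqrt{NS})$, the order of our bound at $t=0$. Eldan \cite{eldan} obtained logarithmic errors for couplings of bounded rank or rapidly decaying spectrum, by a decomposition that amounts to observing the spins through Gaussian noise. One step of our argument is a relative of that decomposition. We repeat the step along the dynamics, as in sequential source coding \cite{tsm} and in the Douady--Oesterl\'e bound on the dimension of an attractor \cite{do}. No assumption on the rank, on the symmetry of the couplings or on stationarity is then needed.

\section{Geometric Integrated Information}

Let $X$ and $Y$ be the states, at two consecutive times, of $N$ Ising spins indexed by $\Lambda$, and let $P$ be their joint distribution. For $A\subset\Lambda$, the spins in $A$ are denoted $X_A$ and $Y_A$. We write $H$ for entropy and $I$ for mutual information, use natural logarithms, and set $a_+=\max(a,0)$.

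Given a partition $\Pi$ of $\Lambda$, the manifold $\mathcal M_G$ consists of the distributions $Q(x)Q(y|x)$ such that $Q(y_A|x)$ depends on $x$ only through $x_A$, for every $A\in\Pi$. Following \cite{oizumi} and \cite{cc}, define
\begin{equation}
\phi_G(\Pi)=\min_{Q\in\mathcal M_G}\KL[P\|Q],\qquad \Phi_K=\max_{|\Pi|=K}\phi_G(\Pi).
\end{equation}
We do not divide by $N$.

Three estimates will replace the minimization. Since $P(x)P(y)$ belongs to $\mathcal M_G$, we have \cite{oizumi}
\begin{equation}\label{eq:mi}
\phi_G(\Pi)\le I(X;Y).
\end{equation}

Next, let $\Ev_A$, $A\in\Pi$, be disjoint events determined by $X$, some of which may be empty. Then
\begin{equation}\label{eq:lower}
\phi_G(\Pi)\ge\sum_{A\in\Pi}P(\Ev_A)\,I(X;Y_A|X_A,\Ev_A).
\end{equation}
Indeed, $\KL[P\|Q]\ge\sum_xP(x)\KL[P(\cdot|x)\|Q(\cdot|x)]$. For $x\in\Ev_A$, discarding the outputs outside $A$ can only decrease the divergence. What remains involves a kernel $Q(y_A|x_A)$, and its average over $\Ev_A$ is smallest for the kernel $P(y_A|x_A,\Ev_A)$. Taking one of the events to be certain gives
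\begin{equation}\label{eq:te}
\phi_G(\Pi)\ge I(X;Y_A|X_A),\qquad A\in\Pi.
\end{equation}

Finally, suppose that $P>0$ and $\Pi=\{A,B\}$. Then
\begin{equation}\label{eq:max}
\phi_G(\Pi)\le\E\max(\tau_A,\tau_B),\qquad \tau_A(x,y)=\log\frac{P(y_A|x)}{P(y_A|x_A)},
\end{equation}
with $\tau_B$ defined in the same way. To see this, put $Q_0(y|x)=P(y|x)e^{-\max(\tau_A,\tau_B)}$. Its two marginals are at most $P(y_A|x_A)$ and $P(y_B|x_B)$. For each $x$, the deficits $\delta_A(y_A)$ and $\delta_B(y_B)$ are therefore nonnegative, and they have the same total mass $\delta$. Add $\delta_A(y_A)\delta_B(y_B)/\delta$ to $Q_0$ when $\delta>0$. Together with $P(x)$, the resulting kernel defines a member of $\mathcal M_G$. Since it dominates $Q_0$, \eqref{eq:max} follows. This way of completing a kernel comes from the theory of no-signalling correlations \cite{ito,lw}.

\section{Kinetic Ising models of given strength}\label{sec:model}

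We absorb the temperature in the couplings, $W=\beta J$, and allow a vector $b$ of external fields. The initial state $X^0$ has any distribution. Given the past, $X^{t+1}$ has distribution $\pi_{b+WX^t}$, where
\begin{equation}
\pi_h(y)=\prod_i\frac{e^{h_iy_i}}{2\cosh h_i}.
\end{equation}
The index at time $t$ is that of the pair $(X,Y)=(X^t,X^{t+1})$. The \emph{strength} of the model is
\begin{equation}
\|W\|^2=\sum_{i,j}W_{ij}^2 .
\end{equation}
It is at most $\beta^2J_0^2$ whenever $|J_{ij}|\le J_0/N$, and it is of order $N$ on a lattice.

The chain has a unique stationary state. We call it an \emph{equilibrium} when $W$ is symmetric. In that case $(X,Y)$ has the two time Gibbs distribution
\begin{equation}\label{eq:gibbs}
P(x,y)\propto\exp\{y\cdot Wx+b\cdot y+b'\cdot x\}
\end{equation}
with $b'=b$. The distribution \eqref{eq:gibbs} makes sense for any $W$, even a rectangular one, and is used in \cite{cc} with asymmetric couplings as well.

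Our results are expressed in terms of
\begin{equation}
\ell=\log\frac NS,\qquad \kappa=\Big(\frac NS\Big)^{1/(t+2)},\qquad \Psi=(t+2)\,S\,(\kappa-1).
\end{equation}
For $N>S$, the function $\Psi$ decreases with $t$ from $2\sqrt{NS}-2S$ to the limit $S\ell$.

\begin{theorem}\label{thm:time}
There are universal constants $c,C>0$ such that, for $S\ge5$, $N\ge CS$, $t\ge0$ and $2\le K\le N/2$, the index at time $t$ satisfies
\[
c\,\Psi\le\sup\Phi_K\le C\,\Psi .
\]
The supremum is over all couplings with $\|W\|^2\le S$, all fields and all initial distributions. The upper bound holds for every partition. The lower bound is reached with symmetric couplings and no external field.
\end{theorem}

\begin{theorem}\label{thm:stat}
Let $S\ge1$ and $N\ge eS$.
\begin{enumerate}
\item[(a)] If $\|W\|^2\le S$, then in the stationary state, and also under \eqref{eq:gibbs}, every partition has
$\phi_G(\Pi)\le\frac12S\ell+10S$. Here $W$ need not be symmetric.
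\item[(b)] If moreover $W$ is symmetric, then in equilibrium $\Phi_2\le\frac14S\ell+63S$.
\item[(c)] Let $\varepsilon>0$. If $S$ and $N/S$ are large enough, there is a symmetric $W$ with $\|W\|^2\le S$ whose equilibrium in zero field has
\[
\Phi_2\ge\big(\tfrac14-\varepsilon\big)S\ell
\qquad\text{and}\qquad
\Phi_K\ge\big(\tfrac12-\varepsilon\big)S\ell\quad\text{for }3\le K\le N/2 .
\]
\end{enumerate}
\end{theorem}

By Theorem \ref{thm:time}, the index per spin tends to zero whenever $S=o(N)$. By Theorem \ref{thm:stat}(a), the index of the two models of \cite{cc} is $O(\log N)$ at any fixed temperature. The disagreement with the extensive values found there has the following origin. Site dilution replaces the conditional distribution $P(y_A|x_A)$ by the transition probability of a network whose connections between components have been removed. In the intact network, however, $X_A$ carries information about the other spins. The quantity calculated in \cite{cc} is thus the divergence from $P$ to one particular member of $\mathcal M_G$. It measures the effect of a lesion, and it bounds $\phi_G$ from above. The observation in \cite{cc} that $H(Y|X)$ and $H(Y)$ agree at order $N$ for the homogeneous model already points to this, in view of \eqref{eq:mi}.

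\section{Bounding the index by tracking the local fields}

The future depends on the past only through the local fields. We therefore ask how much information an observer of the trajectory must record in order to know these fields. The observer propagates an estimate with the mean field dynamics, and records a correction at each step. The following lemma, proved in \ref{app:track}, says that the squared error can be multiplied by $\theta$ at a cost of $S/(2e\theta)$ per step, until it reaches the level of the thermal noise.

\begin{lemma}\label{lem:track}
Let $X^1,\dots,X^j$ be spin vectors of dimension at most $N$, with any joint distribution. Put $h^s=b_s+W_sX^s$, where $\|W_s\|^2\le S$, and suppose that
\[
\E\,|W_s(X^s-\tanh h^{s-1})|^2\le\nu,\qquad 2\le s\le j .
\]
For $0<\theta\le1/e$ there is a vector $v$, a function of $X^1,\dots,X^j$ and of independent noise, with
\[
I(X^1,\dots,X^j;v)\le\frac{jS}{2e\theta},\qquad \E\,|h^j-v|^2\le2\theta^jN+13\nu .
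\]
\end{lemma}

Apply it to the last $j\le t+1$ states up to $X=X^t$. Spins are updated independently and have variance at most one, so we can take $\nu=S$. Let $h=b+WX$. Since $(\log\cosh)''\le1$,
\begin{equation}\label{eq:klfield}
\KL[\pi_h\|\pi_v]\le\tfrac12|h-v|^2 .
\end{equation}
Now $I(X;Y)\le I(v;Y)+I(X;Y|v)$. The first term is bounded by data processing and the lemma. The second is at most $\E\,\KL[\pi_h\|\pi_v]$. With \eqref{eq:mi} we obtain, for every partition,
\begin{equation}\label{eq:master}
\phi_G(\Pi)\le I(X;Y)\le\frac{jS}{2e\theta}+\theta^jN+7S,\qquad 1\le j\le t+1,\quad 0<\theta\le\frac1e .
\end{equation}

If $t+2\le\ell$, then $\kappa\ge e$. We choose $j=t+1$ and $\theta=1/\kappa$, so that $\theta^jN=S\kappa$. The right side of \eqref{eq:master} is then at most a constant times $(t+2)S\kappa$, and hence at most a constant times $\Psi$.

If $t+2>\ell\ge1$, we choose $j=\lfloor\ell\rfloor$ and $\theta=1/e$, so that $\theta^jN\le eS$. The right side is then at most $\frac12S\ell+10S\le11\Psi$. This proves the upper bound of Theorem \ref{thm:time}.

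In a stationary state $t$ is as large as we like. Under \eqref{eq:gibbs}, the conditional distributions are $\pi_{b+Wx}$ and $\pi_{b'+W^Ty}$. Sampling them alternately, from the appropriate marginal, gives an arbitrarily long chain that ends with the pair $(X,Y)$. Its couplings alternate between $W$ and $W^T$, which the lemma allows. In both cases the second choice of parameters proves Theorem \ref{thm:stat}(a).

\subsection{Bipartition}

We now prove Theorem \ref{thm:stat}(b). The maximum in \eqref{eq:max} is inside the average, so bounds on mean values are not enough. In \ref{app:tail} we deduce the following stronger statement from Lemma \ref{lem:track}.

\begin{lemma}\label{lem:tail}
Let $S\ge1$ and $N\ge eS$. Let $P$ have the form \eqref{eq:gibbs}, where $W$ has at most $N$ rows and columns and $\|W\|^2\le S'\le S$. Then $\iota=\log[P(y|x)/P(y)]$ satisfies
\[
\E\big(\iota-\tfrac12S'\ell\big)_+\le20S .
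\]
\end{lemma}

Consider an equilibrium and a bipartition $\{A,B\}$. Split the strength according to the spin that sends the signal:
\[
S_A=\sum_{i\in\Lambda}\sum_{j\in A}W_{ij}^2,\qquad S_B=\sum_{i\in\Lambda}\sum_{j\in B}W_{ij}^2,\qquad S_A+S_B\le S .
\]
Given $X_A$, the pair $(X_B,Y)$ has a distribution of the form \eqref{eq:gibbs}, of strength $S_B$. So Lemma \ref{lem:tail} applies to $\iota'=\log[P(y|x)/P(y|x_A)]$ with $S'=S_B$. Moreover
\[
\E\,e^{\tau_A-\iota'}=\sum_{x,y}P(x)P(y|x_A)\frac{P(y_A|x)}{P(y_A|x_A)}=1 .
\]
As $a_+\le e^a$ and $S\ge1$, we get the first of the inequalities
\begin{equation}\label{eq:one}
\E\big(\tau_A-\tfrac12S_B\ell\big)_+\le21S,\qquad \E\big(\tau_B-\tfrac12S_A\ell\big)_+\le21S,
\end{equation}
and the second follows by exchanging $A$ and $B$.

Introduce the time reversed quantities $\tilde\tau_A(x,y)=\tau_A(y,x)$ and $\tilde\tau_B(x,y)=\tau_B(y,x)$. Since $P(x,y)=P(y,x)$, the pair $(\tilde\tau_A,\tilde\tau_B)$ has the same distribution as $(\tau_A,\tau_B)$. Summing first over $x_B$ and $y_B$, we find
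\[
\E\,e^{\tau_A+\tilde\tau_A-\iota}
=\sum_{x,y}P(x)\frac{P(y_A|x)}{P(y_A|x_A)}\;P(y)\frac{P(x_A|y)}{P(x_A|y_A)}
=\sum_{x_A,y_A}P(x_A)P(y_A)=1 .
\]
Lemma \ref{lem:tail} with $S'=S$ then gives
\begin{equation}\label{eq:two}
\E\big(\tau_A+\tilde\tau_A-\tfrac12S\ell\big)_+\le21S,
\end{equation}
and the same holds for $B$. By \eqref{eq:max},
\begin{align*}
2\phi_G&\le\E\big[\max(\tau_A,\tau_B)+\max(\tilde\tau_A,\tilde\tau_B)\big]\\
&=\E\max\big(\tau_A+\tilde\tau_A,\ \tau_B+\tilde\tau_B,\ \tau_A+\tilde\tau_B,\ \tau_B+\tilde\tau_A\big).
\end{align*}
The mean excess over $\frac12S\ell$ is at most $21S$ for each of the first two sums, by \eqref{eq:two}. It is at most $42S$ for each of the last two, by \eqref{eq:one}. Hence $2\phi_G\le\frac12S\ell+126S$, as claimed.

\subsection{Tripartition}\label{sec:tri}

To reach $\frac12S\ell$, two things must happen. Almost every unit of strength has to maintain a continuous degree of freedom, that is, a Goldstone mode. Also, at almost every step, some component has to pass from knowing nothing about these modes to knowing all of them. We obtain the modes from a rotation invariant Hopfield coupling, as in the ring model \cite{ring} and the Gaussian Hopfield model \cite{ben}. We then add two small groups of spins that read the modes in turn, and a clock that erases each group before it reads.

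Fix an integer $r\ge2$ and a number $\lambda>1$. Let $k\ge1$ be an integer and, for large $n$, put
\[
L=(\log n)^2,\qquad n'=\lceil n/L^4\rceil .
\]
A \emph{spherical design of degree $d$} is a finite family of points of a sphere over which every polynomial of degree at most $d$ has the same average as over the sphere. Bondarenko, Radchenko and Viazovska \cite{brv} proved that in $\mathbb R^r$ such designs exist with any prescribed number of points that is at least $C_rd^{\,r-1}$. We fix two designs of degree $\lceil L\rceil$ on the sphere $|w|^2=\lambda r$, one with $n$ points and one with $n'$. Over either of them, $w$ has average $0$ and $ww^T$ has average $\lambda\,\mathrm{Id}$.

The system has the following couplings, and no others.
\begin{itemize}
\item There are $k$ \emph{cells}. Each has a core of $n$ spins, labelled by the points $w_i$ of the first design, and two \emph{readers} of $n'$ spins, both labelled by the second design. For $i,j$ in the same cell, $W_{ij}=w_i\cdot w_j/n$. Let $A$ be the union of the first readers of all cells, and $B$ the union of the second readers.
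\item The \emph{clock} consists of two modules $G_+$ and $G_-$ with $q=kn$ spins each. For $i,j\in G_\pm$, $W_{ij}=\pm\lambda/q$.
\item For $i\in A\cup B$ and $j$ in the clock, $W_{ij}=W_{ji}=L/q$, except that the sign is negative when $i\in B$ and $j\in G_-$.
\end{itemize}
There is no external field. For large $n$ there are at most $4kn$ spins, and
\begin{equation}\label{eq:strength}
\|W\|^2=kr\lambda^2\Big(1+\frac{2n'}n\Big)^2+2\lambda^2+\frac{8L^2n'}{n}=(kr+2)\lambda^2(1+o(1)).
\end{equation}
Here and in the next statement, $o(1)$ refers to $n\to\infty$ with $r,\lambda$ fixed, and is uniform in $k$.

The magnetization of $G_+$ keeps its sign, while that of $G_-$ alternates. Their fields therefore cancel on one group of readers and freeze the other, and the roles are exchanged at each step. In \ref{app:cell} and \ref{app:clock} we prove:

\begin{proposition}\label{prop:example}
In the equilibrium of this model, every partition that has $A$ as a component satisfies
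$\phi_G\ge(\frac14-o(1))\,k(r-1)\log n$. If $B$ is also a component, then
$\phi_G\ge(\frac12-o(1))\,k(r-1)\log n$. Both bounds remain true if uncoupled spins are added.
\end{proposition}

Given $N$ and $S$, take $k=\lfloor S/(r\lambda^3)\rfloor$ and $n=\lfloor N/(4k)\rfloor$, and add uncoupled spins up to a total of $N$. When $S$ and $N/S$ are large, \eqref{eq:strength} is at most $S$, and $\log n=\ell+O(1)$. At least $N/2$ spins lie outside $A\cup B$, and they can be divided to complete a partition with any number $3\le K\le N/2$ of components. For $K=2$ we use $A$ and its complement. The two bounds of the proposition are asymptotic to $\frac14S\ell$ and $\frac12S\ell$ multiplied by $(r-1)/(r\lambda^3)$. Choosing $r$ large and $\lambda$ close to $1$ proves Theorem \ref{thm:stat}(c).

By part (b), no bipartition of these systems does essentially better than the one we used. Their ratio $\Phi_3/\Phi_2$ is thus as close to $2$ as we wish.

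\section{Modular Ising model out of equilibrium}

It remains to prove the lower bound of Theorem \ref{thm:time}. At late times the previous example is enough. If $\kappa<150$, then $\Psi=S\ell(\kappa-1)/\log\kappa\le30S\ell$. Take $r=2$, $\lambda^2=6/5$, $k=\lfloor S/5\rfloor$ and $n=\lfloor N/(4k)\rfloor$, and start the chain in equilibrium. For $N/S$ above a universal constant, the strength \eqref{eq:strength} is at most $5k\le S$, and $n\ge N/S$. Proposition \ref{prop:example} gives $\Phi_K\ge k\ell/5\ge S\ell/50$.

At early times it is better to spread the strength over many modules, each too weakly coupled to order. We use copies of the two module ferromagnet of \cite{cc}, with couplings only between the modules. Take an even number $M$ of modules of $n$ spins, arranged in pairs. Put $W_{ij}=g/n$ when $i$ and $j$ lie in different modules of the same pair, where $0<g\le\frac12$. The strength is $Mg^2$. Initially each module receives an independent number $U$, uniform on $[-1,1]$, and its spins are drawn independently with mean $U$.

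The state of a module depends only on the previous state of its partner. So the process splits into $M$ independent strands, each of which changes module at every step. Let $m_s$ be the magnetization of one strand at time $s$, and let $f^s$ be the $s$th iterate of $f(m)=\tanh(gm)$. The differences $m_0-U$ and $m_{s+1}-f(m_s)$ have second moments at most $1/n$. Since $f$ has Lipschitz constant at most $\frac12$, the triangle inequality gives
\[
\E\,|m_s-f^s(U)|^2\le4/n .
\]
Also $|f^s(u)|\le2^{-s}$ on $[-1,1]$, so that
\[
(f^{t+1})'(u)=g^{t+1}\prod_{s=1}^{t+1}\big(1-f^s(u)^2\big)\ge\tfrac23\,g^{t+1}.
\]
The differential entropy of $f^{t+1}(U)$ is therefore at least $\log(\frac43g^{t+1})$. Given $m_{t+1}$, it is at most that of a Gaussian of variance $4/n$. Subtracting,
\begin{equation}
I(U;m_{t+1})\ge\frac12\log\frac{n\,g^{2t+2}}{39}.
\end{equation}
Let $A$ contain one module of each pair. The $M/2$ strands that make up $Y_A$ are independent of those that make up $X_A$. By \eqref{eq:te} and data processing, every partition with $A$ as a component has
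\begin{equation}\label{eq:strands}
\phi_G\ge\frac M4\log\frac{n\,g^{2t+2}}{39}.
\end{equation}

Suppose now that $\kappa\ge150$. Let $M$ be the largest even integer not exceeding $S\kappa/25$, so that $M\ge2S\kappa/75\ge4S$. Put $g=\sqrt{S/M}\le\frac12$ and $n=\lfloor N/M\rfloor\ge N/(2M)$, and leave the remaining spins uncoupled. Then
\[
\frac{n\,g^{2t+2}}{39}\ge\frac1{78}\Big(\frac{S\kappa}M\Big)^{t+2}\ge\frac{25^{t+2}}{78}\ge e^{t+2},
\]
and \eqref{eq:strands} gives $\phi_G\ge(t+2)S\kappa/150\ge\Psi/150$. At least $N/2$ spins lie outside $A$, so we can divide them into $K-1$ components. This completes the proof of Theorem \ref{thm:time}.

\section{Conclusions}

At a given coupling strength $1\ll S\ll N$, the largest equilibrium index takes two values as a function of the number of components: asymptotically $\frac14S\log(N/S)$ for two, and twice that for three or more, up to $N/2$. The growth with $K$ suggested in \cite{cc} thus occurs, for these extremal values, in a single step. The third component allows the information to stay in one place while two other components take turns receiving it.

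Leaving equilibrium helps only for a limited time. At fixed strength a suitable model integrates an amount of order $N^{1/(t+2)}$ at time $t$, the model depending on $t$. After $\log(N/S)$ steps, no initial condition and no asymmetry of the couplings can exceed $\frac12S\log(N/S)+10S$. An extensive index requires a strength of order $N$.

We have not determined the constant in the transient law. Nor have we found the best constant for bipartitions in stationary states with asymmetric couplings. It lies between $\frac14$ and $\frac12$, and our proof of the value $\frac14$ uses reversibility. Finally, our examples obey the constraint on the strength but not the more restrictive condition $|J_{ij}|\le J_0/N$, for which we claim only the upper bounds.

\newpage
\appendix
\section{Supplementary Material}

\subsection{Tracking the fields}\label{app:track}

Here we prove Lemma \ref{lem:track}. We begin with a single step. Let $\xi$ be a random vector with $\E|\xi|^2=\sigma^2<\infty$, and let $\|W\|^2\le S$. We claim that there is a vector $V$, obtained from $\xi$ and independent noise, such that
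\begin{equation}\label{eq:step}
I(\xi;V)\le\frac S{2e\theta},\qquad \E\,|W\xi-V|^2\le\theta\sigma^2 .
\end{equation}

Put $\Sigma=\E\,\xi\xi^T$, and use an orthonormal basis of eigenvectors of $W\Sigma W^T$, with eigenvalues $c_i$. The numbers $\sqrt{c_i}$ are the singular values of $W\Sigma^{1/2}$. The trace norm of a product is at most the product of the Frobenius norms, so
\[
\sum_i\sqrt{c_i}\le\sigma\sqrt S .
\]
If $\sum_ic_i\le\theta\sigma^2$, take $V=0$. Otherwise choose $\omega>0$ with $\sum_i\min(c_i,\omega)=\theta\sigma^2$. We use the reverse water filling channel of rate distortion theory \cite{ct}:
\[
V_i=a_i(W\xi)_i+\sqrt{a_i\omega}\,\gamma_i,\qquad a_i=(1-\omega/c_i)_+ ,
\]
where the $\gamma_i$ are independent standard Gaussians, and $a_i=0$ if $c_i=0$. The mean squared error in coordinate $i$ is $\min(c_i,\omega)$, which gives the second part of \eqref{eq:step}.

When $c_i>\omega$, we have $\E V_i^2=a_ic_i$. Gaussians maximize entropy at a given second moment, so $2I(\xi;V)\le\sum_i(\log(c_i/\omega))_+$. Now, for $u\ge0$,
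\[
(\log u)_++\min(u,1)\le2\sqrt{u/e}.
\]
For $u\le1$ this follows from $u\le\sqrt u$. For $u\ge1$ it is the inequality $1+\log z\le z$ at $z=\sqrt{u/e}$. Summing over $u=c_i/\omega$,
\[
2I(\xi;V)\le2\sqrt{\frac Se}\,\frac{\sigma}{\sqrt\omega}-\theta\,\frac{\sigma^2}\omega\le\frac S{e\theta},
\]
where the last step maximizes a quadratic in $\sigma/\sqrt\omega$. This proves \eqref{eq:step}.

We now iterate, with fresh noise at each step. Apply \eqref{eq:step} to $W_1$ and $\xi^1=X^1$, and put $v^1=b_1+V^1$. For $s\ge2$ apply it to $W_s$ and
\[
\xi^s=\tanh h^{s-1}-\tanh v^{s-1},\qquad\text{and put}\qquad v^s=b_s+W_s\tanh v^{s-1}+V^s .
\]
Then
\[
h^s-v^s=W_s(X^s-\tanh h^{s-1})+(W_s\xi^s-V^s).
\]
Since $\tanh$ has Lipschitz constant one, the errors $\epsilon_s=(\E|h^s-v^s|^2)^{1/2}$ satisfy $\epsilon_1\le\sqrt{\theta N}$ and $\epsilon_s\le\sqrt\nu+\sqrt\theta\,\epsilon_{s-1}$. Therefore
\[
\epsilon_j^2\le\Big(\sqrt{\theta^jN}+\frac{\sqrt\nu}{1-e^{-1/2}}\Big)^2\le2\theta^jN+13\nu .
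\]
Finally, $v=v^j$ is a function of $V^1,\dots,V^j$. Each $V^s$ depends on the trajectory and on $V^1,\dots,V^{s-1}$ only through $\xi^s$. The chain rule gives
\[
I(X^1,\dots,X^j;v)\le\sum_{s=1}^jI(\xi^s;V^s)\le\frac{jS}{2e\theta}.
\]

\subsection{The tail of $\iota$}\label{app:tail}

Here we prove Lemma \ref{lem:tail}. Let $j=\lfloor\ell\rfloor$, and let $P$ also denote the distribution of an alternating chain $X^1,\dots,X^j=X,Y$, as in the proof of Theorem \ref{thm:stat}(a). Let $p$ be the probability of the event $\iota>\frac12S'\ell$. We may assume $p>0$. A star will denote conditioning on this event, so that $P^*\le P/p$.

Under $P^*$ the hypothesis of Lemma \ref{lem:track} holds with $\nu=S/p$. Use that lemma under $P^*$, with strength $S'$ and $\theta=1/e$. With $h=b+WX$, it gives a vector $v$ such that
\[
I^*(v;Y)\le\tfrac12S'\ell,\qquad \E^*|h-v|^2\le2eS+\frac{13S}p\le\frac{19S}p .
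\]
The same function of $X^1,\dots,X^j$ and of the independent noise defines $v$ under $P$. Write
\[
\iota=\log\frac{\pi_v(Y)}{P(Y)}+\log\frac{\pi_h(Y)}{\pi_v(Y)} .
\]
For the first term,
\[
\E^*\log\frac{\pi_v(Y)}{P(Y)}\le\E^*\log\frac{P^*(Y|v)}{P(Y)}\le I^*(v;Y)+\log\frac1p .
\]
The second term equals $\KL[\pi_h\|\pi_v]+(h-v)\cdot(Y-\tanh h)$. By \eqref{eq:klfield} it is at most $|h-v|^2+\eta$, where
\[
\eta=(h-v)\cdot(Y-\tanh h)-\tfrac12|h-v|^2 .
\]
Under $P$, given the earlier states and $v$, the spins of $Y$ are independent with mean $\tanh h$. Hoeffding's lemma gives $\E e^\eta\le1$, and so $\E^*\eta\le\log\E^*e^\eta\le\log(1/p)$. Collecting the terms,
\[
\E\big(\iota-\tfrac12S'\ell\big)_+=p\,\big(\E^*\iota-\tfrac12S'\ell\big)\le19S+2p\log\frac1p\le20S .
\]

\subsection{A single cell}\label{app:cell}

In the rest of the appendix $n$ is large, and the positive constants $c,C,C_1$ depend only on $r$ and $\lambda$.

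Given the spins of the clock at both times, the cells of section \ref{sec:tri} are independent. In this subsection $X,Y$ refer to one cell and $A$ to its first reader. Put $m(x)=\frac1n\sum_iw_ix_i$, so that $|m|\le R=3\sqrt{\lambda r}$. The distribution of the cell is
\[
P(x,y)=\frac1Z\,\mu_1(x)\mu_2(y)\,e^{n\,m(x)\cdot m(y)} .
\]
Here $\mu_1$ and $\mu_2$ are product distributions, whose fields vanish on the core and are constant on each reader. Let $\alpha_1$ and $\alpha_2$ be their fields on $A$. We show that
\begin{equation}\label{eq:cell}
|\alpha_1|\ge\log n,\quad|\alpha_2|\le1\quad\Longrightarrow\quad
I(X;Y_A|X_A)\ge\frac{r-1}2\log n-C\log\log n ,
\end{equation}
whatever the fields on the other reader.

\subsubsection{Rotation invariance}

For $a=1,2$, put $\psi_a(z)=\frac1n\log\E_{\mu_a}e^{nz\cdot m}$, and let $\mu_{a,z}=\mu_a\,e^{nz\cdot m-n\psi_a(z)}$ be the tilted distribution. The Hessian of $\psi_a$ lies between $0$ and $3\lambda\,\mathrm{Id}$. Under $\mu_{a,z}$, the vector $m$ has mean $\nabla\psi_a(z)$ and total variance at most $C/n$.

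A spin with field $\alpha$ contributes to $n\psi_a(z)$ the value at $s=w_i\cdot z$ of
\[
\log\frac{\cosh(\alpha+s)}{\cosh\alpha}=\int_0^s\tanh(\alpha+u)\,du .
\]
In the strip $|\mathrm{Im}\,s|\le\pi/4$ we have $|\tanh|\le1$, so this function is analytic there and bounded by $|s|$, for every real $\alpha$. We use Bernstein's theorem \cite{tref}: if a function is analytic and bounded by $M$ inside the ellipse with foci $\pm1$ and sum of semiaxes $\varrho>1$, then on $[-1,1]$ it is within $2M\varrho^{-d}/(\varrho-1)$ of a polynomial of degree $d$. After rescaling, our function is within $Ce^{-cL}$ of a polynomial of degree $\lceil L\rceil$ for $|s|\le(R+1)\sqrt{\lambda r}$, uniformly in $\alpha$.

The average of such a polynomial in $w_i\cdot z$ over a design depends only on $|z|$. Hence, for every orthogonal matrix $O$,
\begin{equation}\label{eq:rot}
|\psi_a(Oz)-\psi_a(z)|\le\frac1n\quad(|z|\le R+1),\qquad
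|\nabla\psi_a(Oz)-O\nabla\psi_a(z)|\le\frac C{\sqrt n}\quad(|z|\le R).
\end{equation}
The second bound follows from the first and the bound on the Hessian, by Taylor's formula with a step of length $n^{-1/2}$.

\subsubsection{Entropy of the order parameter}

For a distribution $\rho$ on the spins of the cell, write $m(\rho)=\E_\rho m$. Define
\[
F=\max_{\rho_1,\rho_2}\big\{n\,m(\rho_1)\cdot m(\rho_2)-\KL[\rho_1\|\mu_1]-\KL[\rho_2\|\mu_2]\big\}.
\]
By the Gibbs variational principle, $nz\cdot m(\rho)-\KL[\rho\|\mu_a]$ has maximum $n\psi_a(z)$, attained only at $\rho=\mu_{a,z}$. So the means $z_a=m(\rho_a)$ of a maximizing pair satisfy
\begin{equation}\label{eq:saddle}
z_1=\nabla\psi_1(z_2),\qquad z_2=\nabla\psi_2(z_1),\qquad F=n\big[\psi_1(z_2)+\psi_2(z_1)-z_1\cdot z_2\big].
\end{equation}

The cell is ordered. As trial distributions, let the core spins be independent with mean $\epsilon\,w_i\cdot e_1$, where $e_1$ is a unit vector, and leave the readers as in $\mu_a$. The readers contribute nothing to $m(\rho_a)$, because their design is centered. This gives $F\ge n[\lambda(\lambda-1)\epsilon^2-C\epsilon^4]\ge cn$ for a small fixed $\epsilon$. As $F\le nz_1\cdot z_2\le nR|z_1|$, we conclude that $|z_1|\ge c$.

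For any orthogonal $O$, we have the identity
\begin{align*}
ZP(x,y)={}&\mu_{1,Oz_2}(x)\,\mu_{2,Oz_1}(y)\,\exp\big\{n[\psi_1(Oz_2)+\psi_2(Oz_1)-z_1\cdot z_2]\big\}\\
&\times\exp\big\{n\,(m(x)-Oz_1)\cdot(m(y)-Oz_2)\big\}.
\end{align*}
By \eqref{eq:rot} and \eqref{eq:saddle}, the first exponential is at least $e^{F-2}$. By the same equations and Chebyshev's inequality, the tilted product distribution gives probability at least $\frac12$ to the event that both $|m(x)-Oz_1|$ and $|m(y)-Oz_2|$ are at most $C_1/\sqrt n$. On that event the second exponential is at least $e^{-C_1^2}$. Thus
\[
Z\,P\big(|m(X)-Oz_1|\le C_1/\sqrt n\big)\ge c\,e^F .
\]
Since $|z_1|\ge c$, there are at least $c\,n^{(r-1)/2}$ choices of $O$ for which these balls are disjoint. Therefore
\begin{equation}\label{eq:Z}
Z\ge c\,n^{(r-1)/2}e^F .
\end{equation}

In the other direction, let $\mathcal Q$ be a cube of side $n^{-1/2}$ that contains $m(X)$ with positive probability. Let $\rho$ be the distribution of $X$ given $m(X)\in\mathcal Q$. Since $ZP(x)=\mu_1(x)e^{n\psi_2(m(x))}$,
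\begin{align*}
\log\big[Z\,P(m(X)\in\mathcal Q)\big]&=n\,\E_\rho\psi_2(m)-\KL[\rho\|\mu_1]\\
&\le n\psi_2(m(\rho))-\KL[\rho\|\mu_1]+C\le F+C .
\end{align*}
The first inequality uses the bound on the Hessian and the size of the cube. The second uses the variational principle. With \eqref{eq:Z}, every such cube has probability at most $Cn^{-(r-1)/2}$. The integer vector $T=\lfloor\sqrt n\,m(X)\rfloor$, rounded in each coordinate, therefore has
\begin{equation}\label{eq:HT}
H(T)\ge\frac{r-1}2\log n-C .
\end{equation}

\subsubsection{The reader}

Given $X$, the vector $\hat u=\frac1{n'}\sum_{i\in A}w_iY_i$ has total variance at most $C/n'$ and mean $u(m(X))$, where
\[
u(z)=\frac1{n'}\sum_{i\in A}w_i\tanh(\alpha_2+w_i\cdot z).
\]
For $|\alpha_2|\le1$ and $|z|\le R$, the Jacobian of $u$ is symmetric and at least $c\,\mathrm{Id}$. So $|u(z)-u(z')|\ge c|z-z'|$ on this ball. Let $\hat m$, a function of $Y_A$, minimize $|u(z)-\hat u|$ over the ball. Then $|\hat m-m(X)|\le C|\hat u-u(m(X))|$.

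The integer vector $T-\lfloor\sqrt n\,\hat m\rfloor$ thus has second moment at most $Cn/n'\le CL^4$. Its entropy is at most $\frac r2\log(CL^4)$, as one sees by adding a uniform vector in the unit cube and comparing with a Gaussian. Hence $H(T|Y_A)\le C\log\log n$, and \eqref{eq:HT} gives
\[
I(X;Y_A)\ge I(T;Y_A)\ge\frac{r-1}2\log n-C\log\log n .
\]

Given $Y$, a spin $X_i$ with $i\in A$ feels the field $\alpha_1+w_i\cdot m(Y)$. If $|\alpha_1|\ge\log n$, it disagrees with the sign of $\alpha_1$ with probability at most $C/n^2$. So $H(X_A)\le1$ for large $n$. As $I(X;Y_A|X_A)\ge I(X;Y_A)-H(X_A)$, we obtain \eqref{eq:cell}.

\subsection{The clock}\label{app:clock}

Here we finish the proof of Proposition \ref{prop:example}. Now $X,Y$ refer again to the whole system. Let $\bar x_\pm$ and $\bar y_\pm$ be the magnetizations of $G_\pm$ at the two times.

First remove the couplings between the clock and the readers. Let
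\[
\mathcal R(s)=\sum_{j\ge1}\frac{s^{2j}}{2j(2j-1)}
\]
be the divergence of a spin of mean $s$ from an unbiased one. Put $\mathcal V(s)=\mathcal R(s)-\lambda s^2/2$ and
\[
\mathcal F(s,s')=\mathcal R(s)+\mathcal R(s')-\lambda ss'=\mathcal V(s)+\mathcal V(s')+\tfrac\lambda2(s-s')^2 .
\]
Relative to unbiased spins, the Boltzmann weight of $(\bar x_+,\bar y_+)=(s,s')$ is at most $e^{-q\mathcal F(s,s')}$, by Chernoff's bound. The total weight is at least $e^{-q\min\mathcal F}$, by the variational principle.

As a function of $s^2$, $\mathcal V$ has second derivative at least $\frac16$. Its minimum is at $s^2=m_*^2$, where $m_*=\tanh(\lambda m_*)>0$. So $\mathcal V(s)-\min\mathcal V\ge c(|s|-m_*)^2$. It follows that $\mathcal F-\min\mathcal F$ is at least $c$ times the squared distance to the nearer of the points $\pm(m_*,m_*)$. The same statements hold for the pair $(\bar x_-,-\bar y_-)$.

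Call the clock \emph{regular} if each of these two pairs is within $1/(2L)$ of one of the points $\pm(m_*,m_*)$. Without the couplings to the readers, this fails with probability at most $2(q+1)^2e^{-cq/L^2}$. Those couplings contribute at most $8Lkn'\le16q/L^3$ in absolute value to the exponent of \eqref{eq:gibbs}. In the full model the probability of failure is therefore at most
\[
2(q+1)^2\exp\Big\{-\frac{cq}{L^2}+\frac{32q}{L^3}\Big\}.
\]
This is $o(1)$ uniformly in $k$, because $q\ge n$.

Define $\Ev_A=\{\bar x_+\bar x_-<0\}$ and $\Ev_B=\{\bar x_+\bar x_->0\}$. These events are disjoint and determined by $X$, and one of them occurs when the clock is regular. Reversing the spins of $G_-$ at both times and exchanging $A$ with $B$ is a symmetry of the model. It preserves regularity and exchanges the two events. So each occurs together with a regular clock with probability $\frac12-o(1)$.

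When $\Ev_A$ occurs and the clock is regular, its fields on $X_A$ and $Y_A$ satisfy
\[
|\alpha_1|=L|\bar y_++\bar y_-|\ge2Lm_*-1\ge\log n,\qquad |\alpha_2|=L|\bar x_++\bar x_-|\le1 .
\]
Thus \eqref{eq:cell} applies to every cell. Let $\Gamma$ denote the spins of the clock at both times. Given $X$, the spins $Y_A$ are independent of $\Gamma$, because the update is parallel. Since conditioning reduces entropy,
\[
I(X;Y_A|X_A,\Ev_A)\ge H(Y_A|X_A,\Gamma,\Ev_A)-H(Y_A|X,\Gamma,\Ev_A)=I(X;Y_A|X_A,\Gamma,\Ev_A).
\]
Given $\Gamma$, the $k$ cells are independent, so their contributions add. Uncoupled spins contribute nothing. Keeping only the regular values of $\Gamma$, we get
\[
P(\Ev_A)\,I(X;Y_A|X_A,\Ev_A)\ge\Big(\frac12-o(1)\Big)\,k\,\Big(\frac{r-1}2\log n-C\log\log n\Big).
\]
By symmetry the same holds for $B$. Inserting one or both of these terms in \eqref{eq:lower} proves Proposition \ref{prop:example}.

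\end{document}
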